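# Dispersion as a Fingerprint: One Oversmoothing Score Determines Almost Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The aggregation dispersion $\mathcal D_k$ of Ed-dib and Aboussalah is the mean squared Hellinger distance between the $k$-step lazy random walks started at two uniform nodes. It was proposed as a summary of how far message passing has mixed a graph. We ask the inverse question: how much of the graph does its exact value retain? We prove that: (i) for every fixed $k\ge2$, the single number $\mathcal D_k$ determines almost every $n$-node graph up to isomorphism, and this persists for random graphs of average degree as low as $n^{1/k+\varepsilon}$; (ii) $\mathcal D_1$ determines almost no graph, even together with the Euclidean dispersions at any fixed number of depths; (iii) almost every tree shares its entire dispersion curve with a non-isomorphic tree; and (iv) for transcendental laziness, the curve of any connected graph is equivalent to an explicit three-node statistic, which determines the spectrum. The main proof combines linear independence of square roots with a square sieve driven by degree-preserving switchings.

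## 1 Introduction

A message-passing network averages node features along the edges of a graph, and repeated averaging makes the nodes indistinguishable. Ed-dib and Aboussalah (2026) measure this loss from the graph alone. For the lazy walk $P$ on a graph with $n$ nodes, their *aggregation dispersion* at depth $k$ is

$$
\mathcal D_k=\frac1{n^2}\sum_{u,v}H^2\bigl(P^k(u,\cdot),P^k(v,\cdot)\bigr)
=1-\frac1{n^2}\sum_w\Bigl(\sum_v\sqrt{P^k(v,w)}\Bigr)^2, \tag{1}
$$

where $H^2(\mu,\nu)=\frac12\|\sqrt\mu-\sqrt\nu\|_2^2$. They prove that $\mathcal D_k$ is non-increasing and decays at a rate set by the spectral gap. They also bound it above and below in terms of its Euclidean counterpart.

These results describe what the graph tells us about its dispersion. We study what the dispersion tells us about the graph. Since (1) averages over all nodes, one might expect it to retain only a few coarse statistics. This is true at depth one and false at every larger fixed depth.

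The reason is the square root. Expanding (1) gives a sum of $n\binom n2$ square roots of rational numbers. If no two of these numbers differ by a square factor, each term can be recovered from the sum. The multiplicative relations among the terms then reveal where each one sits in $P^k$. The difficulty is to prove that a random graph has no accidental relations, although the entries of $P^k$ are strongly dependent nonlinear functions of its edges.

**Contributions.** *First* (§5.1), we prove that one value $\mathcal D_k$, with $k\ge2$, distinguishes a random graph from every non-isomorphic graph of the same order (Theorem 5.1). *Second* (§5.2), we show that depth two is the smallest depth with this property and that the Euclidean dispersion does not have it (Theorem 5.4). We also show that the whole curve fails on almost all trees (Theorem 5.5). *Third* (§5.3), we characterize exactly when two connected graphs have the same curve, for all laziness parameters in $(1/2,1)$ outside a countable set (Theorem 5.6).

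## 2 Related Work

**Invariants that determine almost all graphs.** Color refinement identifies almost all graphs (Babai et al., 1980). So does the walk matrix (O'Rourke and Touri, 2016; Liu and Siemons, 2022), and hence the weak spectral invariant of Fürer (2010), as shown by Arvind et al. (2024). The corresponding question for the adjacency spectrum goes back to van Dam and Haemers (2003). Xiang (2026a) constructed a graph matrix whose spectrum determines $G(n,1/2)$ with high probability, and then proved that the generalized spectrum suffices (Xiang, 2026b).

All these invariants retain a list of data whose length grows with $n$. Theorem 5.1 uses one average at one fixed depth, and also covers polynomially sparse graphs. It makes no claim about the adjacency spectrum.

**Scalar indices.** Sums of square roots have long been used as heuristic graph identifiers in chemistry (Randić, 1984). One can also *design* a real number to encode a multiset or the output of color refinement (see, e.g., Amir et al., 2023). Our index is given in advance, was introduced for another purpose, and has no free parameters. We know of no earlier proof that such an index determines almost all graphs. Counting arguments like the one behind Theorem 5.4 were applied to graph polynomials by Makowsky and Rakita (2019).

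**Indistinguishable trees.** Schwenk (1973) showed by limb replacement that almost all trees have a cospectral mate. Van de Berg and Van Werde (2026) proved an analogue for sparse random graphs. Our construction starts from the two trees with equal return-time distributions found by Benjamini et al. (2006). Exchanging those trees controls the walk only outside the exchanged part, whereas (1) also sums over the nodes inside it. We correct for this with a Prouhet–Tarry–Escott identity.

**Techniques.** We use the square sieve of Heath-Brown (1984), the box inequality (Gowers, 2007), and the star–triangle argument of Whitney (1932). Resampling a random graph through independent switchings is an idea we take from work on random regular graphs (Bauerschmidt et al., 2017).

## 3 Setup

### 3.1 Graphs and Propagation

Graphs are simple and undirected, on the node set $[n]$, with adjacency matrix $A$ and degree matrix $D=\operatorname{diag}(d_v)$. For a graph without isolated nodes, put

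$$
P_\alpha=\alpha I+(1-\alpha)D^{-1}A,\qquad P=P_{1/2},\qquad \pi_v=d_v\Big/\sum_u d_u .
$$

The matrix $P$ is diagonalizable with spectrum in $[0,1]$. We write $\mathcal D_k^{\alpha}$ for (1) with $P_\alpha$ in place of $P$. The *Euclidean dispersion* is

$$
\Delta_k=\frac1{2n^2}\sum_{u,v}\|P^k(u,\cdot)-P^k(v,\cdot)\|_2^2 .
$$

### 3.2 Determination

A graph $G$ is *determined by* $\mathcal D_k$ if every $n$-node graph $G'$ without isolated nodes satisfying $\mathcal D_k(G')=\mathcal D_k(G)$ is isomorphic to $G$. The competitor $G'$ need not be typical in any way. The order $n$ can itself be read from $\mathcal D_0=1-1/n$.

## 4 The Radical Expansion

Fix $k$. A *pair* is an unordered pair $uv$ of nodes, with $u=v$ allowed. The symmetric matrix $S=2^kDP^k$ has entries

$$
S_{uv}=d_u\mathbf 1_{u=v}+\sum_{j=1}^k\binom kj\sum_{\substack{w_0,\dots,w_j\\ w_0=u,\ w_j=v}}\frac{A_{w_0w_1}\cdots A_{w_{j-1}w_j}}{d_{w_1}\cdots d_{w_{j-1}}}. \tag{2}
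$$

With the convention $1/0=0$, this formula defines $S$ for every graph.

**Definition 4.1 (Wedges).** A *wedge* is $\tau=(w,\{u,v\})$ with $u\ne v$, where $w$ may equal $u$ or $v$. Its *support* is the set of two pairs $\sigma(\tau)=\{uw,vw\}$. Its *value* is

$$
W_\tau=P^k(u,w)P^k(v,w)=\frac{S_{uw}S_{vw}}{4^kd_ud_v}.
$$

There are $n\binom n2$ wedges, and each is determined by its support.

**Lemma 4.2 (Radical expansion).** $\;n^2(1-\mathcal D_k)=n+2\sum_\tau\sqrt{W_\tau}$.

This follows by expanding the squares in (1) and using $\sum_{v,w}P^k(v,w)=n$. Below, a *square* means the square of a rational number, including zero.

**Definition 4.3 (Generic graphs).** A graph is *$k$-generic* if $m\prod_{f\in F}S_f$ is not a square for any set $F$ of between one and six pairs and any integer $1\le m\le n^6$.

In particular, a generic graph has $S_f>0$ for every pair $f$, so it is connected.

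## 5 Theoretical Analysis

We first state the identification theorem, then its limits, and finally a characterization valid for all connected graphs. Proofs are in Appendix B.

### 5.1 One Depth Determines the Graph

**Theorem 5.1 (Identification).** *Fix $k\ge2$ and $0<\varepsilon<1/2$, and let*

$$
n^{-1+1/k+\varepsilon}\le p\le\tfrac12 .
$$

*Then $G(n,p)$ is determined by $\mathcal D_k$ with probability $1-O(1/n)$. In particular, almost every graph is determined by $\mathcal D_2$.*

Up to logarithmic factors, average degree $n^{1/k}$ is the threshold for diameter at most $k$ (Bollobás, 1981). Thus identification holds once the receptive field covers the graph with a polynomial margin. The theorem follows from two propositions.

**Proposition 5.2 (Rigidity).** *Every $k$-generic graph with $n\ge5$ is determined by $\mathcal D_k$.*

**Proposition 5.3 (Genericity).** *Under the hypotheses of Theorem 5.1, $G(n,p)$ is $k$-generic with probability $1-O(1/n)$.*

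### 5.2 Limits of Identification

**Theorem 5.4 (Depth one and Euclidean dispersion).** *Fix $K\geq 1$ and $\varepsilon>0$, and let $n^{-1+\varepsilon}\le p\le1/2$. With probability tending to one, $G(n,p)$ has the same values of $\mathcal D_1,\Delta_1,\dots,\Delta_K$ as some non-isomorphic connected graph on $n$ nodes.*

Ed-dib and Aboussalah prove that $2\mathcal D_k^2/n\le\Delta_k\le4\mathcal D_k$. Despite this comparison, the two quantities behave in opposite ways as graph invariants.

We say that a rooted tree $L$ *hangs* in $G$ if deleting some edge leaves a component isomorphic to $L$, rooted at its endpoint of that edge.

**Theorem 5.5 (Trees).** *There is a rooted tree $L$ on $445$ nodes with the following property. If $L$ hangs in a connected graph $G$ with $n>890$, then some connected graph $G'\not\cong G$ with the same numbers of nodes and edges satisfies*

$$
\mathcal D_k^\alpha(G')=\mathcal D_k^\alpha(G)\qquad\text{for all }k\ge0,\ \alpha\in[0,1).
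$$

*Consequently, almost every unlabeled tree shares all its dispersion curves with a non-isomorphic tree.*

Color refinement identifies every tree, so message passing can separate graphs that no dispersion curve separates.

### 5.3 What the Whole Curve Determines

For a connected graph and a given $\alpha$, define the sequences

$$
h_{uw}=\bigl(P_\alpha^k(u,w)/\pi_w\bigr)_{k\ge0}.
$$

Choose $u,v$ uniformly and $w$ from $\pi$, independently. The *wedge law* $\mathcal L_\alpha(G)$ is the joint law of $(h_{uw},h_{vw})$.

**Theorem 5.6 (Exact characterization).** *Let $\alpha\in(1/2,1)$ be transcendental, and let $G,G'$ be connected graphs with at least two nodes. Then*

$$
\mathcal D_k^\alpha(G)=\mathcal D_k^\alpha(G')\ \text{ for all }k\ge0
\quad\iff\quad
\mathcal L_\alpha(G)=\mathcal L_\alpha(G').
$$

*In particular, the curve determines the spectrum of $D^{-1}A$, with multiplicities.*

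## 6 Conclusion

Aggregation dispersion was designed to measure the information that propagation destroys. From depth two onward, its exact value at any fixed depth nevertheless specifies almost every graph. The effect comes from the square-root embedding and disappears for the Euclidean dispersion. Hanging trees provide an obstruction at all depths. A natural next question is whether the curve determines a random regular graph of bounded degree, where that obstruction is absent.

## Appendix A: Notation and preliminaries

Besides Chernoff's inequality, we use the following standard facts.

**(F1) Independence of radicals.** Let $\mathbb K$ be a field of characteristic zero. Square roots of elements in distinct classes of $\mathbb K^*/(\mathbb K^*)^2$ are linearly independent over $\mathbb K$. This is Kummer theory; for $\mathbb Q$, see Besicovitch (1940).

**(F2) Stars.** A pairwise intersecting family of at least four distinct sets, each of size at most two, has a common element.

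**(F3) Box inequality.** Let $\xi^1,\dots,\xi^\kappa$ be independent, and let $\xi^{i,0},\xi^{i,1}$ be independent copies of $\xi^i$. For a real function $\Phi$, put

$$
\partial\Phi=\sum_{s\in\{0,1\}^\kappa}(-1)^{\kappa-|s|}\Phi(\xi^{1,s_1},\dots,\xi^{\kappa,s_\kappa}).
$$

Then $|\mathbb E\,e^{2\pi \mathrm i\Phi}|^{2^\kappa}\le\mathbb E\,e^{2\pi \mathrm i\,\partial\Phi}$, by $\kappa$ applications of Cauchy–Schwarz.

**(F4) Arithmetic.** There are $\Theta(N/\log N)$ primes in $(N,2N]$, and $\operatorname{lcm}(1,\dots,N)=e^{O(N)}$. A positive integer of size $n^{O(1)}$ has $n^{o(1)}$ divisors. If $R$ is a product of two distinct odd primes, the Jacobi symbol satisfies

$$
\chi_R(x)=\sum_{a\bmod R}\widehat\chi_R(a)e^{2\pi \mathrm i ax/R},\qquad |\widehat\chi_R(a)|\le R^{-1/2}.
$$

**(F5) Limbs (Schwenk, 1973).** For every rooted tree $L$, the proportion of unlabeled $n$-node trees in which $L$ hangs tends to one.

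## Appendix B: Proofs of main results

### B.1 Proposition 5.2: rigidity

Let $G$ be $k$-generic and suppose $\mathcal D_k(G')=\mathcal D_k(G)$. Primed symbols refer to $G'$.

*Matching the wedges.* Consider a product of at most three wedge values of $G$. Up to a nonzero square, it equals $m\prod_{f\in F}S_f$, where $m\le n^6$ and $F$ is the symmetric difference of the supports. By genericity,

$$
\text{such a product is a square only if the symmetric difference of its supports is empty.} \tag{3}
$$

Hence the $n\binom n2$ values $W_\tau$ lie in distinct square classes.

Lemma 4.2 gives $\sum\sqrt{W'_{\tau'}}=\sum\sqrt{W_\tau}$. By (F1), each of these classes contains a nonzero $W'_{\tau'}$. Since $G'$ has only $n\binom n2$ wedges, each class contains exactly one, and there are no others. Comparing coefficients gives a bijection $\beta$ between wedges with $W'_{\tau'}=W_{\beta(\tau')}$.

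*Recovering the columns.* Fix a node $w'$ of $G'$. For $u\ne v$, let $\sigma_{uv}$ be the support of $\beta(w',\{u,v\})$. For distinct $u,v,x$, the product of the values of the three wedges $(w',\{u,v\})$, $(w',\{v,x\})$ and $(w',\{u,x\})$ is a square. So (3) gives

$$
\sigma_{uv}\,\triangle\,\sigma_{vx}=\sigma_{ux}.
$$

The $n-1\ge4$ distinct two-element sets $\sigma_{1v}$ therefore intersect pairwise. By (F2), they share an element $f_1$. Writing $\sigma_{1v}=\{f_1,f_v\}$, we obtain distinct pairs $f_1,\dots,f_n$ with $\sigma_{uv}=\{f_u,f_v\}$.

Any two of these pairs form the support of a wedge, so they share a node. By (F2) again, all contain one node $w$. Thus $f_v$ is the pair $\phi(v)w$ for a permutation $\phi$, and

$$
P'^k(u,w')P'^k(v,w')=P^k(\phi(u),w)P^k(\phi(v),w)\qquad(u\ne v).
$$

Three positive numbers are determined by their pairwise products. Hence $P'^k(v,w')=P^k(\phi(v),w)$ for every $v$.

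The map $w'\mapsto w$ is injective because $\beta$ is. After relabeling $G'$, we have permutations $\phi_w$ with

$$
P'^k(v,w)=P^k(\phi_w(v),w).
$$

*Aligning the columns.* Reversibility of $P'$ gives

$$
\frac{d'_v}{d_{\phi_w(v)}}\,S_{\phi_w(v)\,w}=\frac{d'_w}{d_{\phi_v(w)}}\,S_{\phi_v(w)\,v}.
$$

So the product of these two entries of $S$, multiplied by a positive integer at most $n^4$, is a square. Genericity forces $\{\phi_w(v),w\}=\{\phi_v(w),v\}$. For $v\ne w$, this says $\phi_w(v)=v$. Every $\phi_w$ is therefore the identity, and $P'^k=P^k$.

Both $P$ and $P'$ are diagonalizable with nonnegative spectrum. Each is obtained from the common $k$-th power by applying $x\mapsto x^{1/k}$ to its eigenvalues. Hence $P'=P$ and $G'=G$. ∎

### B.2 Proposition 5.3: genericity

Fix $F$ and $m$ as in Definition 4.3, and put $Z=m\prod_{f\in F}S_f$. There are $O(n^{18})$ choices, so it suffices to prove

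$$
\Pr(Z\text{ is a square})=O(n^{-19}). \tag{4}
$$

Throughout, $n$ is large and implied constants depend only on $k$ and $\varepsilon$. Let $U$ be the set of nodes occurring in $F$, so $|U|\le12$. Set

$$
\eta=\min\Bigl\{\frac\varepsilon4,\frac1{4k}\Bigr\},\quad
B=\lceil n^\eta\rceil,\quad M=\lceil n^{3\eta}\rceil,\quad
r=\Bigl\lceil\frac{40}\eta\Bigr\rceil,\quad n_0=\lceil n^{1-\varepsilon}\rceil,\quad N=n^{20}.
$$

Steps 1–3 find many independent, degree-preserving switches in $G(n,p)$. Steps 4–6 use their randomness to sieve out squares.

**Step 1 (gadgets).** A *gadget* for $f=uv\in F$ consists of $x_0=u$, $x_k=v$, and distinct *inner* nodes outside $U$:

$$
x_1,\dots,x_{k-1},\qquad y_1,\dots,y_k,\qquad z_1,\dots,z_k.
$$

Its $i$-th *switch*, for $1\le i\le k$, consists of the four pairs

$$
x_{i-1}x_i,\quad y_iz_i,\qquad x_{i-1}y_i,\quad x_iz_i.
$$

The switch is *on* if the first two are edges and the last two are not. It is *off* in the opposite situation. The gadget is *valid* if each switch is on or off. Flipping a switch preserves every degree.

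The case $k=2$, $u=v$ is *exceptional*. There the gadget has only the inner nodes $x_1,y_1,z_1$ and only the first switch. Validity additionally requires that $x_1$ and $y_1$ have no neighbor in $U\setminus\{u\}$.

Let $\kappa\in\{1,k\}$ be the number of switches and $b$ the number of inner nodes. The *weight* of a valid gadget $g$ is

$$
c_g=\begin{cases}
1/(d_{x_1}\cdots d_{x_{k-1}}),&u\ne v,\\
2/(d_{x_1}\cdots d_{x_{k-1}}),&u=v,\ k\ge3,\\
1/d_{x_1}-1/d_{y_1},&\text{in the exceptional case.}
\end{cases}
$$

**Step 2 (independent switches).** For each $f\in F$, reserve $M$ *sites*. A site consists of $b$ classes of $n_0$ nodes, one class for each inner role. All classes are disjoint from each other and from $U$. They occupy $O(Mn_0)=o(n)$ nodes, so the set $V_0$ of nodes outside $U$ and the sites has size at least $n/2$.

For a given site, let $\Gamma$ be the restriction of $G$ to pairs with one end in the site and the other in the site or in $U$. These random graphs are independent across sites. A *placement* $\omega$ chooses one node from each class. Let $X(\Gamma)$ count the valid placements. Since $p\le1/2$,

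$$
\mu:=\mathbb EX=\Theta(n_0^bp^{2\kappa}).
$$

We claim that $\mathbb EX^2\le C_0\mu^2$ for a constant $C_0$. Fix the switch states of two placements that agree in exactly $h$ roles. There are $O(n_0^{2b-h})$ such pairs of placements, and each placement requires $2\kappa$ edges.

After identifying $u$ with $v$, the edges required by one placement contain no cycle, except possibly $x_0x_1\cdots x_k$. So the number $j$ of edges required by both satisfies either $j\le h$, or $j=h+1$ and $h\ge k-1$. Since $n_0p\ge n^{1/k}$, we have $n_0^hp^j\ge1$ in both cases. In the second case this follows from

$$
n_0^hp^{h+1}\ge (n_0p)^k/n_0\ge1.
$$

The contribution to $\mathbb EX^2$ is thus $O(n_0^{2b-h}p^{4\kappa-j})=O(\mu^2)$, which proves the claim.

Put $\Lambda=2^{k+1}C_0\mu$. Call $(\Gamma,\omega)$ *admissible* if $\omega$ is valid and $X\le\Lambda$ in each of the $2^\kappa$ graphs obtained by flipping a subset of its switches. Given $\Gamma$, select each admissible placement with probability $1/\Lambda$, these choices being mutually exclusive. Select nothing with the remaining probability. This is possible because there are at most $\Lambda$ admissible placements.

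An admissible outcome $(\Gamma,\omega)$ has probability $\Pr(\Gamma)/\Lambda$. Flips preserve both admissibility and $\Pr(\Gamma)$. A union bound over the flip patterns shows that a gadget is selected with probability at least

$$
\frac1\Lambda\Bigl(\mu-2^k\,\mathbb E[X\mathbf 1_{X>\Lambda}]\Bigr)
\ge\frac1\Lambda\Bigl(\mu-\frac{2^kC_0\mu^2}\Lambda\Bigr)
=\frac1{2^{k+2}C_0}.
$$

Make the selections independently across sites. Let $\mathcal F$ record the selected placements and the status of every pair outside their switches. By flip invariance:

> Given $\mathcal F$, the selected switches are independent fair bits, and all degrees and gadget weights are fixed.

**Step 3 (independent weights).** For each $f$, divide its selected gadgets into blocks of $r$, in the order of their sites, discarding any remainder. A block with weights $c_1,\dots,c_r$ is *good* if the $B^r$ sums

$$
\sum_{j=1}^r t_jc_j,\qquad t_j\in\{0,\dots,B-1\},
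$$

are distinct.

For this step, condition on the selections and on all pairs except those joining $V_0$ to the nodes $x_1$ of selected gadgets. The degrees of these nodes $x_1$ are independent shifted $\operatorname{Bin}(|V_0|,p)$ variables, whose atoms are $O((np)^{-1/2})$. All other inner degrees are fixed.

Within a block, expose these degrees in order. Let $L_j\le n^{3kr}$ be the product of all inner degrees of the first $j-1$ gadgets. If the block is not good, then $tc_j\in L_j^{-1}\mathbb Z$ for some $j$ and some $0<t<B$. For each of the three forms of $c_j$, this implies

$$
d_{x_1}\mid 2tL_jd_{y_1},
$$

where $x_1,y_1$ belong to the $j$-th gadget. By (F4), the probability that the block is not good is at most

$$
rB\,n^{o(1)}(np)^{-1/2}\le n^{-1/(4k)+o(1)}=o(1).
$$

Different blocks are conditionally independent. Chernoff's inequality and Step 2 now give a constant $\delta>0$ such that, with probability $1-e^{-\Omega(M)}$, every $f\in F$ has at least $\delta M$ good blocks. This event is $\mathcal F$-measurable.

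**From now on, we condition on an outcome of $\mathcal F$ in this event.**

**Step 4 (exponential sums).** Let $\mathcal P$ be the set of primes in $(N,2N]$. Let $R=qq'$ with distinct $q,q'\in\mathcal P$. The denominators of all $S_f$ and $c_g$ are coprime to $R$, so these numbers have residues modulo $R$. For a residue $x$, write $e_R(x)=e^{2\pi\mathrm i x/R}$, and let $\|x\|_R$ be the distance from $x/R$ to $\mathbb Z$.

We claim that, for every $a\in(\mathbb Z/R\mathbb Z)^F$ and every $f\in F$,

$$
\Bigl|\mathbb E\,e_R\Bigl(\sum_{f'\in F}a_{f'}S_{f'}\Bigr)\Bigr|
\le\exp\Bigl(-4^{-k}\sum_{g}\|a_fc_g\|_R^2\Bigr), \tag{5}
$$

where $g$ runs over the selected gadgets for $f$.

Write $f=uv$, and fix the switches belonging to all other members of $F$. Give *color* $i$ to the pairs in the $i$-th switches of the gadgets for $f$. Let $\xi^i=(\xi^i_g)_g$ be their states, with $1$ meaning on. In the notation of (F3), we show that

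$$
\partial S_{f'}=\mathbf 1_{f'=f}\sum_gc_g\prod_{i=1}^\kappa\bigl(\xi_g^{i,1}-\xi_g^{i,0}\bigr)\qquad(f'\in F). \tag{6}
$$

Suppose first that the case is not exceptional. The degrees in (2) are fixed, and each adjacency entry depends on at most one $\xi^i$. A term therefore survives $\partial$ only if it has length $k$ and uses each color exactly once.

Its endpoints lie in $U$. The only colored pairs meeting $U$ have color $1$ at $u$ or color $k$ at $v$. After reversing the walk if necessary, its first step leaves $u$ with color $1$, and its last step enters $v$ with color $k$. In particular, $f'=f$.

Each interior node of the walk meets two different colors. It cannot be $u$ or $v$. Indeed, that would require $u=v$ and the first and last steps to be consecutive, which is the exceptional case. It must therefore be a node $x_i$, which meets only colors $i$ and $i+1$. The colors consequently occur in the order $1,\dots,k$, and the walk is $u,x_1,\dots,x_{k-1},v$ in a single gadget. When $u=v$, both orientations contribute. This proves (6).

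In the exceptional case, $S=D+2A+AD^{-1}A$. The only colored pairs meeting $U$ are the pairs $ux_1$ and $uy_1$. Since $x_1,y_1$ have no other neighbors in $U$, the only entry $S_{f'}$ that changes is $S_{uu}$. Turning a switch on adds $1/d_{x_1}-1/d_{y_1}$ to it. This again proves (6).

The products in (6) are independent across gadgets. Each equals $0$ with probability $1-2^{-\kappa}$ and is otherwise a uniform sign. By (F3), the $2^\kappa$-th power of the absolute value of the conditional expectation is at most

$$
\prod_g\Bigl(1-2^{-\kappa}\bigl(1-\cos(2\pi\|a_fc_g\|_R)\bigr)\Bigr).
$$

All factors are nonnegative, and $1-\cos2\pi x\ge8x^2$ on $[0,1/2]$. Taking the $2^\kappa$-th root and averaging over the other switches gives (5).

**Step 5 (few large frequencies).** For a good block with weights $c=(c_1,\dots,c_r)$, define

$$
\mathcal B=\Bigl\{a\bmod R:\ \|ac_j\|_R\le\frac1{8rB}\ \text{ for all }j\Bigr\}.
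$$

Let $t,t'$ be independent and uniform on $\{0,\dots,B-1\}^r$. If $a\in\mathcal B$, then $\|a\,t\cdot c\|_R\le1/8$ for every $t$. Hence $|\mathbb E_t\,e_R(a\,t\cdot c)|^2\ge1/2$. Parseval's identity gives

$$
|\mathcal B|\le2R\,\Pr_{t,t'}\bigl(t\cdot c\equiv t'\cdot c\pmod R\bigr).
$$

If $t\ne t'$, goodness makes $(t-t')\cdot c$ a nonzero rational. Its numerator has size $n^{O(1)}$, so it is divisible by only $O(1)$ primes in $\mathcal P$. Averaging over $q\ne q'$ and using $B^r\ge N^2$, we obtain

$$
\operatorname{avg}_{q\ne q'}|\mathcal B|\le8N^2\bigl(B^{-r}+O(|\mathcal P|^{-2})\bigr)=O(\log^2n).
$$

Let $\mathcal B_R$ be the union of these sets over all good blocks of all $f\in F$. There are at most $6M$ blocks, so

$$
\operatorname{avg}_{q\ne q'}|\mathcal B_R|=O(M\log^2n)=O(n). \tag{7}
$$

If $a_f\notin\mathcal B_R$, every good block for $f$ contains a gadget with $\|a_fc_g\|_R>1/(8rB)$. The right side of (5) is then at most

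$$
\exp\bigl(-\Omega(M/B^2)\bigr)=\exp\bigl(-\Omega(n^\eta)\bigr). \tag{8}
$$

**Step 6 (the square sieve).** Expand each factor of $\chi_R(Z)=\chi_R(m)\prod_f\chi_R(S_f)$ using (F4). Bound the frequencies in $\mathcal B_R^F$ trivially and all others by (8). This gives

$$
|\mathbb E\chi_R(Z)|\le\bigl(|\mathcal B_R|/\sqrt R\bigr)^{|F|}+R^3e^{-\Omega(n^\eta)}.
$$

The left side is also at most $1$, so the exponent $|F|$ may be replaced by $1$. Since $N^2\le R\le4N^2$, equation (7) yields

$$
\operatorname{avg}_{q\ne q'}|\mathbb E\chi_{qq'}(Z)|=O(n/N). \tag{9}
$$

We have $0\le S_f\le2^kn$, and the denominator of $S_f$ divides $(n!)^k$. Hence a nonzero $Z$ has numerator at most $e^{O(n\log n)}$, which is divisible by only $O(n)$ primes in $\mathcal P$. If $Z$ is a nonzero square, the Legendre symbol $\chi_q(Z)$ equals $1$ for all other $q\in\mathcal P$, and equals $0$ for these primes. By (9),

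$$
\Pr(Z\text{ is a nonzero square})
\le4\,\mathbb E\Bigl(\frac1{|\mathcal P|}\sum_{q\in\mathcal P}\chi_q(Z)\Bigr)^2
\le\frac4{|\mathcal P|}+O(n/N)=O(n^{-19}).
$$

It remains to exclude $Z=0$. If $uu\in F$, then $S_{uu}\ge d_u>0$, because $u$ meets a valid switch. If $uv\in F$ with $u\ne v$, then $S_{uv}>0$ whenever one of its gadgets has all switches on. Thus

$$
\Pr(Z=0)\le6(1-2^{-k})^{\delta M}.
$$

Adding the probability excluded in Step 3 proves (4). This proves Proposition 5.3 and, with Proposition 5.2, Theorem 5.1. ∎

### B.3 Theorem 5.4: depth one and Euclidean dispersion

Let $\mathcal T$ be the set of connected graphs whose degrees all lie within $\sqrt{np}\log n$ of $np$. Then $G(n,p)\in\mathcal T$ with probability tending to one. From (1),

$$
2n^2(1-\mathcal D_1)=n+2\sum_v\sqrt{d_v}+\sum_{u,v}\frac{(A^2)_{uv}}{\sqrt{d_ud_v}}.
$$

Thus $\mathcal D_1$ is determined by the number of nodes of each degree and by the sums $\sum_{d_u=a,\,d_v=b}(A^2)_{uv}$. On $\mathcal T$, these are $O(np\log^2n)$ integers between $0$ and $n^3$.

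Put $L=\operatorname{lcm}(1,\dots,\lfloor2np\rfloor)=e^{O(np)}$. On $\mathcal T$, each $\Delta_j$ lies in $[0,1]$ and has denominator dividing $2n^2(2L)^{2j}$. The tuple $(\mathcal D_1,\Delta_1,\dots,\Delta_K)$ therefore takes at most $e^{O(np\log^3n)}$ values on $\mathcal T$.

Each graph in $\mathcal T$ has at least $n^2p/4$ edges, so it has probability at most $2^{-n^2p/4}$. The graphs whose tuple occurs in only one isomorphism class of $\mathcal T$ have total probability at most

$$
n!\;e^{O(np\log^3n)}\,2^{-n^2p/4}=o(1).\qquad ∎
$$

### B.4 Theorem 5.5: trees

*Two interchangeable subtrees.* For a hanging tree $T$, let $t_T$ be the time that simple random walk takes to go from its root to the root's outside neighbor. Put

$$
\psi_T=1-z\,\mathbb Ez^{t_T},\qquad y=1-z^2.
$$

Conditioning on the first step gives

$$
\psi_T=\frac{y+s}{1+s},
$$

where $s$ is the sum of $\psi$ over the subtrees rooted at the children of the root. For a single node, a three-node path rooted at an end, and a three-leaf star rooted at its center, we obtain

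$$
\psi_{\rm node}=y,\qquad
\psi_{\rm path}=\frac{y(3+y)}{1+3y},\qquad
\psi_{\rm star}=\frac{4y}{1+3y}.
$$

Hence $3\psi_{\rm path}=\psi_{\rm node}+2\psi_{\rm star}$. This identity is due to Benjamini et al. (2006).

Let $T_0$ consist of a root carrying three such paths. Let $T_1$ consist of a root carrying one node and two such stars. These are non-isomorphic rooted trees on ten nodes, with $\psi_{T_0}=\psi_{T_1}$.

Replacing a hanging $T_0$ by $T_1$ therefore preserves the law of the time spent in each visit to that subtree. It preserves all transition probabilities of simple random walk between nodes outside it. The same holds for $P_\alpha^k$, which is a binomial mixture of powers of $D^{-1}A$.

*The limb.* Take a root with four children, and give each child eleven *slots*. In slot $(i,j)$, hang $T_{b_{ij}}$, where $b_{ij}\in\{0,1\}$. The resulting tree has $1+4+440=445$ nodes. Hang it in a fixed connected graph, and consider

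$$
\Psi(b)=\sum_{u,v,w}\sqrt{P_\alpha^k(u,w)P_\alpha^k(v,w)}=n^2(1-\mathcal D_k^\alpha).
$$

Group the terms according to the slots, if any, containing $u,v,w$. By the preceding paragraph, each group depends only on the bits of those slots. Thus $\Psi$ is a multilinear polynomial of degree at most three.

This polynomial is invariant under permuting the four children and under permuting the slots of any child. Put $J_i=\sum_jb_{ij}$. The sum of all multilinear monomials of degree $a$ in the bits of child $i$ is $\binom{J_i}a$. It follows that $\Psi$ is a symmetric polynomial of degree at most three in $J_1,\dots,J_4$. It therefore depends only on their first three power sums.

The tuples

$$
(0,4,7,11)\qquad\text{and}\qquad(1,2,9,10)
$$

both have power sums $22$, $186$ and $1738$. They define non-isomorphic rooted trees $L$ and $L'$, and replacing $L$ by $L'$ preserves every $\mathcal D_k^\alpha$.

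In a connected graph with $n>890$, distinct hanging subtrees of size $445$ are disjoint. The replacement therefore reduces the number of hanging copies of $L$ by exactly one, so it changes the isomorphism class. The statement about almost all trees follows from (F5). ∎

### B.5 Theorem 5.6: exact characterization

Equation (1) can be written as

$$
1-\mathcal D_k^\alpha=\mathbb E\sqrt{h_{uw}(k)h_{vw}(k)}.
$$

Equal wedge laws therefore give equal curves. Conversely, suppose the curves agree. Their values at $k=0$ show that the graphs have the same order $n$.

*Independent eigenvalues.* Let $\mu_1,\dots,\mu_s$ be the distinct eigenvalues other than $1$ that occur in $D^{-1}A$ for either graph. Put

$$
\lambda_i=\mu_i+(1-\mu_i)\alpha\in(0,1).
$$

The $\mu_i$ are algebraic and $\alpha$ is transcendental. A multiplicative relation among the $\lambda_i$ would therefore be an identity of rational functions in $\alpha$. The linear polynomials $\mu_i+(1-\mu_i)\alpha$ have distinct roots, so no nontrivial relation exists.

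By spectral decomposition, each $h_{uw}(k)$ equals $\ell(\lambda_1^k,\dots,\lambda_s^k)$ for a unique real affine function $\ell$ with $\ell(0)=1$. Identify $h_{uw}$ with $\ell$. Write $\mathcal L(\ell,\ell')$ for the point masses of the wedge law, which are symmetric in $\ell,\ell'$. The function

$$
\Phi(x)=\sum_{\ell,\ell'}\mathcal L(\ell,\ell')\sqrt{\ell(x)\ell'(x)}
$$

is analytic near $x=0$. The functions $\Phi$ for the two graphs agree at $(\lambda_1^k,\dots,\lambda_s^k)$ for all large $k$.

If their difference had a nonzero Taylor series, exactly one of its monomials would have the largest value at $(\lambda_1,\dots,\lambda_s)$, by multiplicative independence. That monomial would dominate as $k\to\infty$, a contradiction. Hence the two functions coincide.

*Recovering the law.* Distinct nonconstant affine functions with constant term $1$ are non-associate irreducible polynomials. Distinct unordered pairs $\{\ell,\ell'\}$ with $\ell\ne\ell'$ thus give distinct, nontrivial square classes $\ell\ell'$ in $\mathbb R(x)$. By (F1), the masses $\mathcal L(\ell,\ell')$ agree for the two graphs whenever $\ell\ne\ell'$.

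Call a sequence *diagonal* if its entry at $k=0$ is nonzero. For $h_{uw}$, this means exactly that $u=w$. Since $v$ is uniform and independent of $(u,w)$,

$$
\Pr(h_{uw}=\ell)=
\begin{cases}
\displaystyle n\sum_{\ell'\text{ diagonal}}\mathcal L(\ell,\ell'),&\ell\text{ not diagonal},\\[3mm]
\displaystyle \frac n{n-1}\sum_{\ell'\text{ not diagonal}}\mathcal L(\ell,\ell'),&\ell\text{ diagonal}.
\end{cases}
$$

Both sums use only masses with $\ell\ne\ell'$. The marginals therefore agree, and subtraction shows that the masses $\mathcal L(\ell,\ell)$ agree too.

Finally, a diagonal sequence $h=h_{ww}$ has $h(0)=1/\pi_w$. Its marginal mass is $\pi_w/n$ times the number of nodes having that sequence. The wedge law thus gives the multiset of return sequences $P_\alpha^k(w,w)=h(k)/h(0)$. These determine all traces of powers of $P_\alpha$, and hence the spectrum. ∎

## Appendix C: Limitations

Theorem 5.1 concerns exact values. By counting, any code that determines almost all graphs needs at least $(1/2-o(1))n^2$ bits. A floating-point value of $\mathcal D_k$ therefore cannot identify a typical large graph, and we do not determine how much precision suffices.

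The density condition in Theorem 5.1 is sufficient, but we do not prove it necessary. Our rigidity argument requires all entries of $P^k$ to be positive.

Theorem 5.6 does not cover the canonical value $\alpha=1/2$, for which the eigenvalues can satisfy multiplicative relations. Theorems 5.1, 5.4 and 5.5 all apply to that value. None of these results concerns the accuracy of trained networks.
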